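# Quantum conditional queries: exponential speed-ups and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unrestricted quantum conditional oracle QCOND of Sardharwalla, Strelchuk and Jozsa, which can condition a distribution on a superposition of subsets of its $N$-element domain. For fixed accuracy, we (a) prove that equivalence testing takes $\Theta(\log\log N)$ queries, so that the classical gap between identity and equivalence testing persists; (b) construct label-invariant properties that can be tested with $O(\log\log N)$ quantum queries but need $\tilde\Omega((\log N)^{1-1/k})$ classical conditional samples, for any fixed $k$; and (c) show that every $q$-query quantum tester for a label-invariant property yields a classical tester with $2^{O(q)}\log\log N$ queries. The separation in (b) shows that the exponential dependence in (c) is necessary.

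## 1 Introduction

The conditional sampling oracle COND [8, 11] returns a sample of an unknown distribution $D$ conditioned on any chosen subset of the domain. With it, a constant number of queries tests whether $D$ equals a known distribution [8]. Testing whether two unknown distributions are equal is harder. Acharya, Canonne and Kamath [2] showed that the cost grows with the domain size $N$, and called this gap a *chasm*. The best classical bounds are $O(\log\log N)$ [3, 12] and $\tilde\Omega(\log\log N)$ [10]; see [14] for a recent summary.

Sardharwalla, Strelchuk and Jozsa [15] took this separation as their starting point when they defined the quantum oracle QCOND. Their algorithms apply amplitude estimation to one conditioning set at a time, and improve polynomially on classical pair-query algorithms. They left open what the unrestricted oracle can achieve. In particular, to our knowledge it was not known whether it closes the chasm, or whether it gives a super-polynomial speed-up for any property that ignores the labels of the elements. We answer both questions.

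### 1.1 Results

Distances are measured in the $L_1$-norm $|\cdot|$. An *$\epsilon$-tester* accepts inputs that have a property and rejects those at distance at least $\epsilon$ from it, in each case with probability at least $2/3$.

**Equivalence testing.** Quantum queries do not close the chasm, even when the two distributions are either equal or almost disjoint.

**Theorem 1.1.** *For every fixed $\epsilon\in(0,2)$, deciding whether $D_1=D_2$ or $|D_1-D_2|\ge\epsilon$ takes $\Theta(\log\log N)$ QCOND queries.*

**An exponential speed-up.** A property is *label-invariant* if it is preserved by all permutations of the domain.

**Theorem 1.2.** *For every $k\ge2$ there are a label-invariant property $\mathcal P_k$ and a constant $\epsilon_k>0$ such that:*

1. *for every fixed $\epsilon>0$, $\mathcal P_k$ has an $\epsilon$-tester making $O(\log\log N)$ QCOND queries;*
2. *every classical $\epsilon_k$-tester for $\mathcal P_k$ makes $\tilde\Omega((\log N)^{1-1/k})$ COND queries.*

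Every label-invariant property can be tested with $O(\log N\log\log N)$ COND queries [3], so $\mathcal P_k$ is almost as hard classically as such a property can be.

**Classical simulation.** Up to a factor $\log\log N$, the speed-up is never more than exponential.

**Theorem 1.3.** *Let $\epsilon\in(0,1]$. If a label-invariant property has an $\epsilon$-tester making $q$ QCOND queries, then it has a classical $2\epsilon$-tester making $(2^q/\epsilon)^{O(1)}\log\log N$ COND queries.*

| Task | COND oracle | QCOND oracle |
|---|---|---|
| Identity test | $\Theta(1)$ [8] | $\Theta(1)$ |
| Equivalence test | $O(\log\log N)$ [3], $\tilde\Omega(\log\log N)$ [10] | $\Theta(\log\log N)$ *[this work]* |
| Testing $\mathcal P_k$ | $\tilde\Omega((\log N)^{1-1/k})$ *[this work]* | $\Theta(\log\log N)$ *[this work]* |

*Table 1: Query complexity for small fixed $\epsilon$. The notation $\tilde\Omega(f)$ hides powers of $\log f$.*

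### 1.2 Motivation

**Symmetry and speed-ups.** With the ordinary quantum sampling oracle, $q$ queries can be simulated using $O(q^3)$ classical samples [9, 17]. Theorem 1.2 shows that no polynomial simulation exists once conditioning is allowed, even for fully symmetric properties.

Its proof hides advice that only a quantum algorithm can exploit, an idea used for graph properties in [6]. Strings were encoded in histograms, for classical lower bounds, in [3]. The hard problem is Forrelation [1, 5], and the use of noise to turn it into a testing problem comes from [1].

**The cost of weighing an element.** Classical equivalence testers find the weight of a sampled element by binary search over $\log N$ scales [3, 12]. Quantum algorithms gain only a constant factor for ordered search [4, 13], but this does not show that a tester has to perform such a search. The classical proofs [2, 10] follow the transcript of the algorithm, which is unavailable when sets are queried in superposition.

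We keep the multi-scale form of their hard instances and replace the transcript analysis. We show that the effect of adding weight to one random element is almost linear in that weight, except at $2^{O(q)}$ scales. This gives both Theorem 1.1 and Theorem 1.3.

### 1.3 Outline

Section 2 defines the model and Section 3 states the main technical tool. We apply it to equivalence testing in Section 4 and to classical simulation in Section 5. Section 6 gives the exponential speed-up. The longer proofs from Sections 2 and 3 are in the Appendix.

## 2 Preliminaries and Notation

Let $[N]=\{0,\dots,N-1\}$. A *weight function* is a map $W:[N]\to[0,\infty)$. We write $W(S)=\sum_{x\in S}W(x)$ and, if $W(S)>0$, let $W_S$ be the distribution on $S$ proportional to $W$. The indicator function of $x$ is $\mathbf 1_x$. Input distributions have rational probabilities, as the next definition requires.

**Definition 2.1 (Quantum conditional oracle [15]).** A *table* $O$ assigns an element $O(S,t)\in[N]$ to each $S\subseteq[N]$ and $t\in[T]$. It is *valid* for $D$ if, whenever $D(S)>0$, the value $O(S,t)$ at a uniformly random $t$ has distribution $D_S$. A QCOND query is the unitary
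$$|S,t\rangle|\beta\rangle\mapsto|S,t\rangle|\beta+O(S,t)\bmod N\rangle .$$

A tester is told $T$ and must succeed on every valid table, with a query bound $q\ge1$ independent of $T$. If there are two distributions, a query may address both tables in superposition. An inverse query, a controlled query and a COND query can each be simulated with one QCOND query.

**Definition 2.2 (Independent table).** The *independent table* for $W$ has independent entries $O(S,t)\sim W_S$, with $O(S,t)=0$ if $W(S)=0$. For a given algorithm, $F(W)$ is its acceptance probability on this random table. For a pair $W=(W_1,W_2)$ we use two independent tables.

The next two lemmas are proved in Section A.1.

**Lemma 2.3.** *Given a tester and a finite set of inputs satisfying its promise, there is a $T$ for which it errs with probability at most $0.35$ on the independent table of each of these inputs.*

**Lemma 2.4.** *Let $W$ be a fixed weight function and $W'$ a random one, with $\mathbb E|W'(x)-W(x)|\le\rho W(x)$ for all $x$. Then every $q$-query algorithm satisfies $|\mathbb EF(W')-F(W)|\le6q\sqrt\rho$.*

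We also use a classical estimator.

**Theorem 2.5 (Adar, Fischer and Levi [3, Theorem 1.1]).** *For $\xi,c\in(0,1)$ there is an algorithm making $O(\log\log N)+\mathrm{poly}(1/\xi,1/c)$ COND queries with the following guarantee. For every $x$ in a set of $D$-weight greater than $1-c$, it returns a value in $(1\pm\xi)D(x)$ with probability at least $2/3$.*

Taking $c=\xi/2$ and the median of several runs gives a procedure $\mathrm{Weigh}_\xi$. On input $x\sim D$, it returns a value in $(1\pm\xi)D(x)$ with probability at least $1-\xi$, using $\mathrm{poly}(1/\xi)\log\log N$ queries.

## 3 Sensitivity to a single weight

### 3.1 Products of slowly varying operators

The *variation* of a finite sequence $v$ of scalars, vectors or operators is $\mathrm{var}(v)=\sum_j\|v(j+1)-v(j)\|$.

A sequence of operators $M(j)$ is *$V$-tame* if it has a block decomposition $M(j)=\bigoplus_\alpha M_\alpha(j)$, over orthogonal subspaces independent of $j$, such that $\|M_\alpha(j)\|\le V$ and $\mathrm{var}(M_\alpha)\le V$ for all $\alpha$ and $j$. Different blocks may change at different values of $j$, so $\mathrm{var}(M)$ itself can be large.

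**Lemma 3.1.** *Let $M_1,\dots,M_r$ be $V$-tame sequences of length $n$, each with its own decomposition. For any vector $u$, the sequence $v(j)=M_r(j)\cdots M_1(j)u$ satisfies*
$$\mathrm{var}(v)\le4(7V)^rn^{3/4}\|u\|.$$

The proof is in Section A.2. It is a discrete form of the classical fact that indicators of half-lines are bounded multipliers on Sobolev spaces of order below $1/2$ [16].

### 3.2 Adding one atom

For $z\in\mathbb R$, let $P(z)$ be the projector onto the span of $z|0\rangle+|1\rangle$, and let $P(\infty)=|0\rangle\langle0|$. We have $\|P(z)-P(z')\|=|\sin(\arctan z-\arctan z')|$, and hence
$$\|P(z)-P(0)\|\le|z|,\qquad\|P(z)-P(\infty)\|\le1/|z|.\tag{1}$$

Let $W=(W_b)$ consist of one or two weight functions, and let $\nu$ be a distribution on $[N]$. An *atom* of weight $w=(w_b)$ adds $w_b\mathbf 1_x$ to each $W_b$, at a common position $x\sim\nu$. For a real vector $a=(a_b)$, the effect of an atom of weight $(a_b^2)$ is
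$$g_W(a)=\mathbb E_{x\sim\nu}F\big((W_b+a_b^2\mathbf 1_x)_b\big)-F(W).$$

A sequence of vectors $a(j)$ has *sweep at most $V$* if $j\mapsto P(\lambda a_b(j))$ has variation at most $V$ for every $b$ and every $\lambda>0$. For example, an increasing sequence of positive scalars has sweep at most $2$.

**Theorem 3.2.** *Suppose that the algorithm makes $q$ queries and that $\nu\le\kappa W_b$ pointwise for each $b$. Then there are real functions $h_{bb'}$ such that*
$$g_W(a)=\sum_{b,b'}a_ba_{b'}h_{bb'}(a).$$
*Moreover, for any $V\ge1$, setting $\Lambda=\kappa(28V)^{4q}$:*

1. *$|h_{bb'}(a)|\le\Lambda$ for all $a$;*
2. *along any sequence of $n$ points with sweep at most $V$, each $h_{bb'}$ has variation at most $\Lambda n^{3/4}$.*

The proof is in Section A.3. To pass from one atom to many, fix base weights $B=(B_b)$ and finitely many atom weights $w_c$. Independently for each $c$, add to $B$ a Poisson number, with mean $\lambda_c$, of independently positioned atoms of weight $w_c$. Let $f(\lambda)$ be the expected value of $F$ on the result.

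**Lemma 3.3.** *With square roots taken coordinatewise,*
$$|f(\lambda')-f(\lambda)|\le\sup_{W\ge B}\Big|\sum_c(\lambda'_c-\lambda_c)\,g_W(\sqrt{w_c})\Big|.$$

*Proof.* If $Z$ is Poisson with mean $s$ and $\phi$ is bounded, then $\frac{d}{ds}\mathbb E\phi(Z)=\mathbb E[\phi(Z+1)-\phi(Z)]$. Thus $\partial f/\partial\lambda_c=\mathbb E\,g_W(\sqrt{w_c})$, where $W\ge B$ is the random outcome at $\lambda$. The law of $W$ is the same for every $c$. Integrate along the segment from $\lambda$ to $\lambda'$. ∎

## 4 Equivalence testing

*Proof of Theorem 1.1.* The upper bound is classical: for fixed $\epsilon$, $O(\log\log N)$ COND queries suffice [3, Theorem 1.3].

For the lower bound, fix an integer $R$ with $2(R-1)/(R+2)>\epsilon$. Let $L=\lfloor\frac18\log_2N\rfloor$, and put $u_j=4^{-j}$ for $L<j\le2L$. Let $B_1$, $B_2$ and $\nu$ all be the uniform distribution, so that we may take $\kappa=1$. Consider two ensembles:

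- **Equal:** for each $j$, add atoms of weights $(u_j,u_j)$ and $(Ru_j,Ru_j)$.
- **Far:** for each $j$, add atoms of weights $(u_j,Ru_j)$ and $(Ru_j,u_j)$.

The number of atoms of each listed weight is Poisson with mean $1/(Lu_j)$. The inputs $D_1,D_2$ are the normalised weight functions, and in the first ensemble $D_1=D_2$.

In the second ensemble, the sum of $u_j$ over all atoms of either form has mean $1$ and variance at most $4^{-L}$. Each total weight therefore tends to $R+2$ in probability. The expected number of atoms is at most $2\sqrt N$, so the atoms that share a position have expected total weight $O(N^{-1/2})$. It follows that $|D_1-D_2|\to2(R-1)/(R+2)$ in probability.

For large $N$, choose a finite set of inputs that satisfy the promise and have probability at least $0.98$ in each ensemble. By Lemma 2.3, a $q$-query tester gives
$$|f(\mathrm{Equal})-f(\mathrm{Far})|\ge0.98\cdot0.65-0.37>\tfrac14.\tag{2}$$

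Now fix $W\ge B$. Let $A_j$ consist of the eight points $2^{-j}(\alpha,\pm\beta)$ with $\alpha,\beta\in\{1,\sqrt R\}$. Put $\sigma(a)=\frac12$ if $\alpha\ne\beta$, and $\sigma(a)=-\frac12$ otherwise. Since $g_W$ is even in $a_2$, the sum in Lemma 3.3 is
$$\Sigma=\sum_j\frac1{Lu_j}\sum_{a\in A_j}\sigma(a)g_W(a).$$

For all $b,b'$ we have $\sum_{a\in A_j}\sigma(a)a_ba_{b'}=0$. For $b=b'$ this is the identity $1+R-1-R=0$, and for $b\ne b'$ the two signs cancel. In the expansion of Theorem 3.2 we may therefore subtract from $h_{bb'}$ its value at any one point of $A_j$. Since $|a_ba_{b'}|\le Ru_j$, this gives
$$|\Sigma|\le\frac{4R}L\sum_{b,b'}\sum_j\ \max_{a,a'\in A_j}|h_{bb'}(a)-h_{bb'}(a')|.\tag{3}$$

List the $8L$ points in order of $j$, and fix $\lambda>0$. Compare $P(\lambda a_b)$ with $P(0)$ when $\lambda2^{-j}\le1$, and with $P(\infty)$ otherwise. By (1), the distance is at most $\sqrt R\min(\lambda2^{-j},2^j/\lambda)$. These minima sum over $j$ to at most $4$, and the reference projector changes at most once. The list therefore has sweep at most $V=1+64\sqrt R$.

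The sum over $j$ in (3) is at most the variation of $h_{bb'}$ along the list. Theorem 3.2 now gives
$$|\Sigma|\le\frac{16R}L(28V)^{4q}(8L)^{3/4}\le80R\,(28V)^{4q}L^{-1/4}.$$
Together with Lemma 3.3 and (2), this forces $q=\Omega(\log L)=\Omega(\log\log N)$. ∎

*Remark:* The same lower bound follows for estimating $|D_1-D_2|$ to any fixed additive error below $1$, matching [3, Theorem 1.4]. It also applies to COND, without the triple-logarithmic loss in [10].

## 5 Classical simulation for label-invariant properties

We show that a quantum tester forces its property to be essentially determined by a coarse summary of $D$. A classical algorithm can learn this summary.

### 5.1 Profiles

Set $\eta=\epsilon/8$, $\gamma=c_1\eta^2/q^2$ and $\delta=(\epsilon/2^q)^{c_2}$. Here $c_1$ is a sufficiently small absolute constant, and $c_2$ is a sufficiently large one, chosen after $c_1$.

For an offset $\omega\in[0,1)$ and an integer $c$, let $r_c=e^{\gamma(c+\omega)}$. *Class $c$* consists of the elements with weight in $[r_c,r_{c+1})$. The *profile* $G_D(c)$ is the total $D$-weight of the classes up to and including $c$.

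**Lemma 5.1.** *Let $\mathcal P$ be label-invariant with a $q$-query quantum $\epsilon$-tester. For any offset, if $D^*\in\mathcal P$ and $\sup_c|G_D(c)-G_{D^*}(c)|\le\delta$, then $D$ is at distance less than $2\epsilon$ from $\mathcal P$.*

*Proof.* Let $c_0$ be the first class with $G_{D^*}(c_0)\ge\eta$, and put $w_0=r_{c_0+1}$. Let $\nu$ be $D^*$ conditioned on the classes up to $c_0$. Call class $c$ *middle* if $r_c\ge w_0/\gamma$ and $r_{c+1}\le\gamma^3$.

Let $M^*$ be the multiset of middle weights of $D^*$, and let $B^*$ be $D^*$ with these weights set to zero. Define $M$ and $B$ from $D$ using the same classes. Write $m_c^*$ and $m_c$ for the weight of class $c$ under $D^*$ and $D$.

For a multiset $X$, let $B^*\oplus X$ be obtained by adding the members of $X$ to $B^*$ as atoms, at independent positions drawn from $\nu$. We have $\nu\le B^*/\eta$ and $\nu(x)\le w_0/\eta$. Each of $M$ and $M^*$ has at most $\gamma/w_0$ members. For either multiset, the expected number of atoms at any given position is therefore at most $\rho:=\gamma/\eta$.

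Apply Lemma 2.3 to all relabellings of $D^*$ and of those normalised outcomes of $B^*\oplus M$ that are $\epsilon$-far from $\mathcal P$. Replace $F$ by its average over all relabellings of its argument. Then $F$ is label-invariant and $F(D^*)\ge0.65$. Lemma 2.4 and the results of Section 3 remain true by averaging. Write $\bar F(X)=\mathbb EF(B^*\oplus X)$, including any randomness in $X$ in the expectation.

**Step 1: moving the middle weights.** In $B^*\oplus M^*$, exchange each position that receives an atom with the original position of the heaviest atom it receives. These transpositions are disjoint. Call the result $W'$.

- A point $x$ in the support of $\nu$ has $W'(x)=0$ with probability at most $\rho$, and otherwise $W'(x)=D^*(x)$.
- For a middle point $x$, let $Z$ count the other atoms placed together with its atom. Then $|W'(x)-D^*(x)|\le w_0+ZD^*(x)$, which has mean at most $(\gamma+\rho)D^*(x)$.
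- All other weights are unchanged.

Lemma 2.4 gives $|\bar F(M^*)-F(D^*)|=O(q\sqrt\rho)$.

**Step 2: making the counts Poisson.** For each middle class $c$, let $n_c$ be the number of members of $M$ in that class. Let $\tilde M$ contain $\tilde n_c$ copies of $r_c$, where the $\tilde n_c$ are independent Poisson variables with means $m_c/r_c$.

Rounding every member of $M$ down to its $r_c$ changes $\bar F$ by at most $6q\sqrt\gamma$, by Lemma 2.4. Over the middle classes we have $\sum_cr_c\le\gamma^3/(e^\gamma-1)\le\gamma^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_cr_c|n_c-\tilde n_c|\le\sum_c(m_c-r_cn_c)+\sum_c\sqrt{r_cm_c}\le2\gamma .$$

Both $\tilde M$ and the rounded multiset are obtained by adding atoms to the multiset with counts $\min(n_c,\tilde n_c)$. Adding atoms of total weight $s$ to any $W\ge B^*$ satisfies the hypothesis of Lemma 2.4 with parameter $s/\eta$. By Jensen's inequality, $|\bar F(M)-\bar F(\tilde M)|=O(q\sqrt\rho)$. The same holds for $M^*$ and the corresponding $\tilde M^*$.

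**Step 3: exchanging the profiles.** By Lemma 3.3 and Theorem 3.2, $|\bar F(\tilde M)-\bar F(\tilde M^*)|$ is at most a supremum of sums
$$\Big|\sum_{c\text{ middle}}(m_c-m_c^*)h(c)\Big|.\tag{4}$$
Here $|h|\le\Lambda=56^{4q}/\eta$, and $h$ has variation at most $\Lambda n^{3/4}$ along any $n$ increasing classes.

Put $\tau=\delta^{1/5}$. Scan the middle classes in order, starting a new interval whenever $h$ differs by more than $\Lambda\tau$ from its value at the start of the current interval. If this produces $n$ intervals, then $(n-1)\tau\le n^{3/4}$, so $n\le16\tau^{-4}$.

On each interval, $|\sum(m_c-m_c^*)|\le2\delta$. Hence (4) is at most
$$2\Lambda\tau+2\delta\Lambda n\le34\Lambda\delta^{1/5}.$$
By the choice of $c_1$ and $c_2$, the errors in Steps 1–3 total at most $0.1$. Thus $\bar F(M)\ge0.55$.

**Step 4: comparing with $D$.** For two multisets of weights, let $d$ be the $L_1$-distance between their sorted lists, padded with zeros. Sorting gives an optimal matching, so for weight functions $d$ is the least distance under relabelling.

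The weights of $B^*\oplus M$ arise from the multiset union $B^*\uplus M$ by merging items. Merging an item of weight $w$ into another costs at most $2w$ in $d$. The base weights that receive atoms total at most $\gamma$, and the atoms that share a position have expected total weight at most $\rho$. By Markov's inequality, with probability at least $0.9$,
$$d(B^*\oplus M,\;B^*\uplus M)\le40\rho\le\eta .$$

Next, $d(B^*\uplus M,D)\le d(B^*,B)$. The classes below $c_0$ contribute at most $2\eta+\delta$ to $d(B^*,B)$. Only $J=O(\gamma^{-1}\log(1/\gamma))$ other non-middle classes can be occupied.

In each of these, match as many elements as possible. The matched pairs cost at most $\gamma(m_c+m_c^*)$, and the unmatched weight is at most $2\delta+\gamma(m_c+m_c^*)$. Therefore
$$d(B^*,B)\le2\eta+\delta+2\delta J+4\gamma\le3\eta.$$

Normalising at most doubles the distance to $D$. So with probability at least $0.9$, the normalised outcome $D'$ of $B^*\oplus M$ satisfies $d(D',D)\le8\eta=\epsilon$. If every such outcome were $\epsilon$-far from $\mathcal P$, we would have $\bar F(M)\le0.45$, a contradiction. One of them is therefore at distance less than $\epsilon$ from $\mathcal P$, and label-invariance completes the proof. ∎

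### 5.2 The classical tester

> **Algorithm 1: ProfileTest**
>
> **Input:** COND access to $D$.
>
> 1. Choose $\omega\in[0,1)$ uniformly, and draw $s=\Theta(\delta^{-2})$ samples from $D$.
> 2. Assign each sample to a class using $\mathrm{Weigh}_\xi$ with $\xi=\gamma/(100s)$. Let $\hat G$ be the empirical distribution function of these classes.
> 3. Accept if and only if some $D^*\in\mathcal P$ has $\sup_c|\hat G(c)-G_{D^*}(c)|\le\delta/2$.

*Proof of Theorem 1.3.* A sample $x$ is misclassified only if its estimate fails or $\ln D(x)$ is within $2\xi$ of some $\ln r_c$. The probability that this happens to any sample is at most $s(\xi+4\xi/\gamma)\le0.05$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, it follows that $\sup_c|\hat G(c)-G_D(c)|\le\delta/2$ with probability at least $0.85$. In that event every $D\in\mathcal P$ is accepted, and by Lemma 5.1 every $2\epsilon$-far $D$ is rejected. The number of queries is $\mathrm{poly}(s/\gamma)\log\log N=(2^q/\epsilon)^{O(1)}\log\log N$. ∎

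## 6 An exponential speed-up

We encode a string in the weights of $D$ twice. The *body* carries almost all the weight, and so controls the distance to the property. The *advice* has negligible weight, but any chosen bit can be read from it with constantly many queries. The tester evaluates Forrelation on the advice and checks that the body agrees with it.

Throughout this section $k$ and $\epsilon\le1$ are fixed and $N\to\infty$.

### 6.1 The property

Let $n$ be the largest power of two with $n^{5kn}\le N$, and put $m=kn$. Then $n=\Theta(\log N/\log\log N)$.

Split $z\in[-1,1]^m$ into $k$ layers of length $n$, and let $Z_l$ be the diagonal matrix formed from layer $l$. Let $H$ be the normalised $n\times n$ Hadamard matrix and $u$ the uniform unit vector. The $k$-fold Forrelation is
$$\Phi(z)=u^{\mathsf T}Z_kHZ_{k-1}\cdots HZ_1u .$$
It is multilinear, $|\Phi|\le1$, and $|\Phi(y)-\Phi(z)|\le k\|y-z\|_\infty$. Put $\theta=2^{-5k-1}$.

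A *block* with base weight $w$ has an even number of elements and a sign. If the sign is $+1$, all its elements have weight $w$. If it is $-1$, half have weight $w/2$ and half have weight $3w/2$. For $z\in\{\pm1\}^m$ we make two definitions.

- The **advice** for $z$ consists of blocks $I_1,\dots,I_m$. Block $I_i$ has $n^{2(m+i)}$ elements, base weight $n^{-3(m+i)}$ and sign $z_i$.
- Let $v_i=4^{-i}/m$. We say that $v_i$ *codes* $(i,+1)$, and that $v_i/2$ and $3v_i/2$ code $(i,-1)$. A **body** for $z$ is any multiset of values coding pairs $(i,z_i)$ whose total lies in $[1-1/m,1]$.

Distinct code values differ by a factor of at least $4/3$, and all are below $1/m$. A body has at most $2m4^m$ elements. The advice has at most $2n^{4m}$ elements and total weight $o(1)$. Both therefore fit in $[N]$.

**Definition 6.1.** $D\in\mathcal P_k$ if, for some $z\in\{\pm1\}^m$ with $\Phi(z)\le\theta$, the non-zero weights of $D$ are obtained by normalising the union of a body for $z$ and the advice for $z$.

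This property is label-invariant, and the normalising factor is $1+o(1)$.

### 6.2 The quantum tester

Put $\tau=\epsilon/10$ and $\zeta=(\tau\theta/8)^2$, and let $r$ be a sufficiently large constant.

> **Algorithm 2: Read$(i)$**
>
> 1. Form $S$ by including each element independently with probability $n^{1-2(m+i)}$.
> 2. Draw $r$ samples conditioned on $S$.
> 3. For each pair of distinct elements obtained, draw $r$ samples conditioned on that pair.
> 4. Return $-1$ if, in some pair, one element is drawn at least $5r/8$ times. Otherwise return $+1$.

**Lemma 6.2.** *If $D\in\mathcal P_k$ has string $z$, then $\mathrm{Read}(i)$ returns $z_i$ with probability at least $1-\zeta/(2k)$.*

*Proof.* Work with the unnormalised weights. The expected number of elements of $S$ in the body or in $I_1,\dots,I_{i-1}$ is $O(1/n)$. With probability $1-o(1)$, each half of $I_i$ contributes $(1+o(1))n/2$ elements. The later blocks contribute expected total weight at most twice the base weight of $I_i$. Hence, with probability $1-o(1)$, the samples in Step 2 are distinct elements of $I_i$.

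If $z_i=+1$, all pairs are balanced, and Hoeffding's inequality bounds the error by $r^2e^{-r/32}+o(1)$. If $z_i=-1$, some pair has weight ratio $3$, except with probability $2(3/4)^r+o(1)$. That pair is missed with probability at most $e^{-r/32}$. A large constant $r$ gives the claim. ∎

For an arbitrary table, let $y_i\in[-1,1]$ be the expected output of Read$(i)$. Run Read reversibly, with $S$ and all other random choices held in superposition. Multiply the state by the output sign, and then undo the computation. The block of this unitary in which the workspace begins and ends in $|0\rangle$ is $\mathrm{diag}(y_i)$.

Apply this unitary to each of the $k$ layers in turn, with a fresh workspace each time and $H$ between layers. The resulting circuit has expectation $\Phi(y)$ in the state $|u\rangle|0\rangle$. The Hadamard test therefore estimates $\Phi(y)$ to within $\zeta$ using $O(1)$ queries.

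> **Algorithm 3: AdviceTest**
>
> **Input:** QCOND access to $D$.
>
> 1. Estimate $\Phi(y)$ to within $\zeta$, with confidence $0.9$. Reject if the estimate exceeds $\theta+2\zeta$.
> 2. Define a *trial* as follows. Draw $x\sim D$ and run $\mathrm{Weigh}_\zeta$ on it. The trial passes if the result lies in $(1\pm2\zeta)v$ for a value $v$ coding some $(i,\sigma)$, and Read$(i)$ then returns $\sigma$.
> 3. Estimate the failure probability of a trial to within $\zeta$, with confidence $0.9$. Reject if the estimate exceeds $3\zeta$, and otherwise accept.

*Proof of Theorem 1.2(1).* There are constantly many trials, so the algorithm makes $O(\log\log N)$ queries.

**Completeness.** If $D\in\mathcal P_k$, Lemma 6.2 gives $\Phi(y)\le\theta+\zeta$. A trial fails with probability at most $\zeta+\zeta/(2k)+o(1)\le2\zeta$. The algorithm therefore accepts with probability at least $0.8$.

**Soundness.** Suppose that it accepts with probability greater than $1/3$. Then $\Phi(y)\le\theta+3\zeta$, and a trial fails with probability at most $4\zeta$.

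Call $x$ *good for $z$* if $D(x)\in(1\pm4\zeta)v$ for a value $v$ coding some $(i,z_i)$. Let $\beta(z)$ be the total weight of the elements that are not good for $z$.

Draw $z\in\{\pm1\}^m$ with independent coordinates of means $y_i$. Answering Read$(i)$ with $z_i$ leaves the pass probability of a trial unchanged. If such a trial passes and Weigh is accurate, then $x$ is good for $z$. Thus $\mathbb E\beta(z)\le5\zeta$, and by multilinearity
$$\mathbb E\big[\Phi(z)+\beta(z)/\sqrt\zeta\big]\le\theta+8\sqrt\zeta=(1+\tau)\theta .$$
Since $\Phi\ge-1$, some $z$ has both $\Phi(z)\le(1+\tau)\theta$ and $\beta(z)\le2\sqrt\zeta\le\tau$.

Obtain $z'$ from this $z$ by flipping each sign in the first layer independently with probability $\tau$. Then $\Phi(z')$ has mean $(1-2\tau)\Phi(z)\le(1-\tau)\theta$ and variance at most $1/n$. By Markov's inequality, $\beta(z')\le3\tau$ with probability at least $1/2$. Hence some $z'$ satisfies $\Phi(z')\le\theta$ and $\beta(z')\le3\tau$.

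In $D$, delete the elements that are not good for $z'$ and round the others to their code values. This costs at most $4\tau$ in $L_1$-distance. Add or delete elements to obtain a body for $z'$, at cost at most $4\tau+1/m$. Finally, place the advice for $z'$ on unused elements and normalise, at cost $o(1)$. The result lies in $\mathcal P_k$ and is within $8\tau+o(1)<\epsilon$ of $D$. ∎

### 6.3 The classical lower bound

We use the distributional form of the theorem of Bansal and Sinha. Let $\varphi$ be the standard normal distribution function minus $1/2$, applied coordinatewise. Let $\Gamma_1,\dots,\Gamma_{k-1}$ be independent standard Gaussian vectors in $\mathbb R^n$. Given these, draw independent signs whose $k$ layers have means
$$\varphi(\Gamma_1),\quad\varphi(\Gamma_2)\varphi(H\Gamma_1),\quad\dots,\quad\varphi(\Gamma_{k-1})\varphi(H\Gamma_{k-2}),\quad\varphi(H\Gamma_{k-1}),$$
where the products are coordinatewise. Call the resulting distribution $\mathcal F$.

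**Theorem 6.3 (Bansal and Sinha [5, Theorem 1.3 and its proof in Section 3]).** *Fix $k\ge2$. Under $\mathcal F$, the event $\Phi(z)\ge2^{-5k}$ has probability at least a constant $p_k>0$. A randomised algorithm that distinguishes $\mathcal F$ from the uniform distribution with any fixed positive advantage must read $\Omega((n/\log n)^{1-1/k})$ bits of $z$.*

*Proof of Theorem 1.2(2).* For each $z$, take the body whose $i$th block has $4^i$ elements, base weight $v_i$ and sign $z_i$. Place this body and the advice at fixed positions. Call the resulting weight function $W_z$ and its normalisation $D_z$.

**Simulating queries.** Let $\bar W$ assign every element its base weight. It does not depend on $z$, and it has the same support as $W_z$. To sample from $D_z$ conditioned on $S$, propose $x\sim\bar W_S$ and read the bit of $z$ that governs $x$. Accept $x$ with probability $2W_z(x)/(3\bar W(x))\ge1/3$, and otherwise repeat. This reads at most three bits in expectation.

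**Uniform strings.** For uniform $z$ we have $\mathbb E\Phi(z)^2=1/n$. So $D_z\in\mathcal P_k$ with probability $1-o(1)$.

**Strings from $\mathcal F$.** The first $k-1$ layers are jointly uniform. Indeed, $\varphi$ is odd, and $\Gamma_l$ is independent of the earlier Gaussians and layers.

Put $\psi_1=u$ and $\psi_{l+1}=HZ_l\psi_l$ for $l<k$. Given $\psi_l$, each coordinate of $\psi_{l+1}$ is a sum of independent random signs with variance $1/n$. Hence $\mathbb E\|\psi_l\|_4^4\le3/n$ for every $l\le k$. Set $C=6k/p_k$. By Markov's inequality, with probability at least $p_k/2$,
$$\Phi(z)\ge2\theta\qquad\text{and}\qquad\|\psi_l\|_4^4\le C/n\ \text{ for all }l.\tag{5}$$

Suppose that (5) holds. Let $D'\in\mathcal P_k$ have string $z'$, differing from $z$ in $\alpha n$ places. Changing one layer at a time and applying Cauchy–Schwarz gives
$$\theta\le\Phi(z)-\Phi(z')\le\sum_l\|(Z_l-Z_l')\psi_l\|\le2k(\alpha C)^{1/4}.$$
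Thus $\alpha\ge\alpha_k:=(\theta/2k)^4/C$.

If $z_i\ne z_i'$, the code values in the $i$th body block of $D_z$ do not occur in any body for $z'$. They are also much larger than every advice weight. Each $x$ in that block therefore satisfies $|D_z(x)-D'(x)|\ge D_z(x)/5$. Every body block has weight $(1-o(1))/m$, so
$$|D_z-D'|\ge\epsilon_k:=\alpha_k/(6k).$$

**Conclusion.** Take a classical $\epsilon_k$-tester with $Q$ queries, and reduce its error to $p_k/16$ by repetition. Simulate it on $D_z$, stopping after $O(Q)$ bits so that the added error is at most $p_k/16$. This distinguishes $\mathcal F$ from the uniform distribution with advantage at least $p_k/4$. Theorem 6.3 gives
$$Q=\Omega\Big(\big(\log N/(\log\log N)^2\big)^{1-1/k}\Big).\qquad∎$$

*Remark:* Combined with Theorem 1.3, this bound shows that every quantum $(\epsilon_k/2)$-tester for $\mathcal P_k$ makes $\Omega(\log\log N)$ queries. Algorithm 3 is therefore optimal up to a constant factor.

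## 7 Discussion

Conditioning in superposition allows interference between different weight scales, which produces the speed-up of Section 6. It gives only a constant-factor saving in locating the scale of a single element, which explains the limits in Sections 4 and 5.

We have determined the cost of equivalence testing only for fixed $\epsilon$. The optimal joint dependence on $N$ and $\epsilon$ is not settled here. Nor have we determined whether the factor $\log\log N$ in Theorem 1.3 is needed when $q$ is constant.

The property $\mathcal P_k$ is built for the separation, and its advice can be erased by a vanishingly small change to $D$. It would be interesting to know whether a super-polynomial speed-up is possible for *tolerant* testing of label-invariant properties, where inputs close to the property must also be accepted.

## Appendix

### A.1 Proofs of Lemmas 2.3 and 2.4

We use the hybrid argument of [7]. Let $O$ be a fixed table, and let $O'$ be a random table that differs from it at each entry with probability at most $\rho$. Let $\psi_s$ be the state before query $s$ in the run on $O$, and let $\Pi$ project onto the addresses where the tables differ.

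The two final states are at distance at most $2\sum_s\|\Pi\psi_s\|$, and $\mathbb E\|\Pi\psi_s\|^2\le\rho$. The acceptance probabilities therefore differ in expectation by at most
$$4q\sqrt\rho.\tag{6}$$

*Proof of Lemma 2.3.* Let $T$ be a multiple of the denominators of all the conditional probabilities involved, and draw an independent table. Repair each row $S$ with $D(S)>0$ as follows. If a value $x$ occurs $n_x>TD_S(x)$ times, choose $n_x-TD_S(x)$ of its occurrences uniformly and reassign them to values that occur too rarely. This produces a valid table.

Given the original table, each entry changes with probability at most $\rho_T=\max(1-TD_S(x)/n_x)_+$, the maximum being over these rows and the values occurring in them. By the law of large numbers, $\rho_T\to0$ in probability as $T\to\infty$. By (6), the error on the independent table is at most $1/3+4q\,\mathbb E\sqrt{\rho_T}$. For large $T$, this is below $0.35$ on all the given inputs. ∎

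*Proof of Lemma 2.4.* Draw the independent table $O$ for $W$, independently of $W'$. Construct the independent table for $W'$ by maximally coupling each entry with that of $O$. An entry with value $x$ in row $S$ is then kept with probability $\min(1,\alpha/\beta)$, where $\alpha=W'(x)/W(x)$ and $\beta=W'(S)/W(S)$.

The probability of a change is at most $|1-\alpha|+|1-\beta|$, and this bound also holds when $\beta=0$. Given $O$, its expectation is at most $2\rho$. Rows with $W(S)=0$ almost surely have $W'(S)=0$ and do not change. Now (6) gives the bound $4q\sqrt{2\rho}\le6q\sqrt\rho$. ∎

### A.2 Proof of Lemma 3.1

Repeat the last term of each sequence until its length is $2^p\le2n$. For a sequence of vectors $v$, put $\|v\|_2^2=2^{-p}\sum_j\|v(j)\|^2$. Say that $v$ has *level $\ell$* if it is constant on each of the $2^\ell$ dyadic intervals of length $2^{p-\ell}$. Define the norm
$$\|v\|_*=\inf\Big\{\sum_{\ell=0}^p2^{\ell/4}\|v_\ell\|_2\ :\ v=\sum_\ell v_\ell,\ v_\ell\text{ has level }\ell\Big\}.$$

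We claim that $\|Mv\|_*\le7V\|v\|_*$ for every $V$-tame $M$. Let $M^{(s)}(j)$ be the value of $M$ at the left end of the level-$s$ interval containing $j$. If $v$ has level $\ell$, then
$$Mv=M^{(\ell)}v+\sum_{s=\ell+1}^p(M^{(s)}-M^{(s-1)})v .$$
The first term has level $\ell$ and $\|\cdot\|_2$-norm at most $V\|v\|_2$. The term indexed by $s$ has level $s$.

Fix a block $\alpha$. On each level-$s$ interval $I$, the operator $M^{(s)}_\alpha-M_\alpha^{(s-1)}$ is constant; call its norm $e_I$. If $I$ is the left half of its parent, then $e_I=0$. Otherwise $e_I$ is at most the variation of $M_\alpha$ inside the parent. Hence $\sum_Ie_I\le V$.

Since $v$ has level $\ell$, its component in this block satisfies $\|v_\alpha(j)\|^2\le2^\ell\|v_\alpha\|_2^2$ for every $j$. Therefore
$$\|(M_\alpha^{(s)}-M_\alpha^{(s-1)})v_\alpha\|_2^2\le2^{-s}\sum_Ie_I^2\cdot2^\ell\|v_\alpha\|_2^2\le V^22^{\ell-s}\|v_\alpha\|_2^2 .$$
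Summing over the blocks gives the same bound for $M$ and $v$. It follows that
$$\|Mv\|_*\le V2^{\ell/4}\|v\|_2\sum_{i\ge0}2^{-i/4}\le7V\,2^{\ell/4}\|v\|_2 .$$
Applying this to each term of a decomposition proves the claim.

The constant sequence $u$ has $\|u\|_*\le\|u\|$, so the sequence in the lemma satisfies $\|v\|_*\le(7V)^r\|u\|$. Finally, for a sequence $v_\ell$ of level $\ell$, Cauchy–Schwarz gives
$$\mathrm{var}(v_\ell)\le2\cdot2^\ell\|v_\ell\|_2\le2(2n)^{3/4}\,2^{\ell/4}\|v_\ell\|_2 .$$
Hence $\mathrm{var}(v)\le4n^{3/4}\|v\|_*$. ∎

### A.3 Proof of Theorem 3.2

Write $i=(b,S,t)$ for a table address. We only consider $x$ in the support of $\nu$, so $x\in S$ implies $W_b(S)>0$. For such an address, put $z_i=a_b/\sqrt{W_b(S)}$.

The independent table for $(W_b+a_b^2\mathbf 1_x)_b$ can be drawn in two stages. First draw the independent table $O$ for $W$. Then, independently for each address with $x\in S$, overwrite the entry by $x$ with probability $z_i^2/(1+z_i^2)$. The asserted bounds are preserved under averaging, so we may fix $O$.

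**Purifying the randomness.** As in [18], we keep the randomness of the oracle in additional quantum registers. Add a register in the state $\sum_x\sqrt{\nu(x)}|x\rangle$, and one qubit in the state $|0\rangle$ for each address.

Let $U$ be the query to $O$, and let $X$ be the cyclic shift on the answer register. Define
$$E(a)=\sum_x\ \sum_{i:\,x\in S}|x,i\rangle\langle x,i|\otimes(X^x-X^{O(i)})\otimes P(z_i)_i,$$
where the last factor acts on qubit $i$.

The projectors $P(z_i)_i$ commute, and $\langle0|P(z_i)|0\rangle=z_i^2/(1+z_i^2)$. For each $x$ and on each of their joint eigenspaces, $U+E(a)$ is the query to the corresponding overwritten table. Running the algorithm with $U+E(a)$ therefore gives exactly its acceptance probability $p(a)$, averaged over $x$ and the overwriting.

**Extracting factors of $a$.** Call a vector *clean* if it has norm at most $1$ and the added registers are in their initial state. Define
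$$K_b=\sum_x\ \sum_{i=(b,S,t):\,x\in S}W_b(S)^{-1/2}\,|x,i\rangle\langle x,i|\otimes(|1\rangle\langle0|)_i ,$$
which does not depend on $a$. If $\psi$ is clean and $\psi_i$ is its component at address $i$, then
$$\|K_b\psi\|^2=\sum_{i=(b,S,t):\,\nu(S)>0}\frac{\nu(S)}{W_b(S)}\|\psi_i\|^2\le\kappa.\tag{7}$$
Since $P(z)|0\rangle=zP(z)|1\rangle$, every clean $\psi$ also satisfies
$$E(a)\psi=\sum_ba_bE(a)K_b\psi,\qquad E(a)^\dagger\psi=\sum_ba_bE(a)^\dagger K_b\psi.\tag{8}$$

**Expanding the acceptance probability.** Defer all measurements. Running the algorithm, projecting onto acceptance and running it backwards gives
$$p(a)=\langle\Omega|A_{2q}(U_{2q}+E_{2q})A_{2q-1}\cdots(U_1+E_1)A_0|\Omega\rangle .$$
Here $\Omega$ is clean, and the $A_s$ are contractions on the algorithm's registers. The pair $(U_s,E_s)$ is $(U,E(a))$ for $s\le q$ and $(U^\dagger,E(a)^\dagger)$ for $s>q$.

Expand the product. The term containing no $E_s$ is the acceptance probability $p_O$ on $O$. Group the other terms by the first and last positions, $s$ and $s'$, at which an $E$ is chosen:
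$$p(a)-p_O=\sum_{s\le s'}\langle\chi_{s'}|Y_{ss'}(a)|\phi_s\rangle .$$
The vectors $\phi_s$ and $\chi_{s'}$ involve only the $A$'s and $U$'s, so they are clean and independent of $a$. The operators are $Y_{ss}=E_s$ and, for $s<s'$,
$$Y_{ss'}=E_{s'}A_{s'-1}(U_{s'-1}+E_{s'-1})\cdots(U_{s+1}+E_{s+1})A_sE_s .$$

Apply (8) at both ends of each term. When $s=s'$, apply it first on the right and then on the left of the single factor $E_s$. This gives $p(a)-p_O=\sum_{b,b'}a_ba_{b'}h_{bb'}(a)$, where
$$h_{bb'}(a)=\mathrm{Re}\sum_{s\le s'}\langle K_{b'}\chi_{s'}|Y_{ss'}(a)|K_b\phi_s\rangle .$$

**Bounding the coefficients.** The sum has at most $3q^2$ terms, and $\|Y_{ss'}\|\le4$. By (7), $|h_{bb'}|\le12q^2\kappa\le\Lambda$.

Along a sequence of sweep at most $V$, the operators $E_s$ and $U_s+E_s$ are $2V$-tame, with blocks indexed by $(x,i)$. The constant operators $A_s$ are also $2V$-tame. Each $Y_{ss'}$ has at most $4q$ factors, so Lemma 3.1 and (7) give
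$$\mathrm{var}(h_{bb'})\le12q^2\kappa(14V)^{4q}n^{3/4}\le\Lambda n^{3/4},$$
where we used $12q^2\le16^q$. ∎

## References

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.* 47, 2018.

[2] J. Acharya, C. Canonne and G. Kamath. A chasm between identity and equivalence testing with conditional queries. *Theory of Computing* 14(19), 2018.

[3] T. Adar, E. Fischer and A. Levi. Optimal mass estimation in the conditional sampling model. arXiv:2503.12518.

[4] A. Ambainis. A better lower bound for quantum algorithms searching an ordered list. *FOCS*, 1999.

[5] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021. arXiv:2008.07003.

[6] S. Ben-David, A. Childs, A. Gilyén, W. Kretschmer, S. Podder and D. Wang. Symmetries, graph properties, and quantum speedups. *FOCS*, 2020.

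[7] C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.

[8] C. Canonne, D. Ron and R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.* 44, 2015.

[9] A. Chailloux. A note on the quantum query complexity of permutation symmetric functions. *ITCS*, 2019.

[10] D. Chakraborty, S. Chakraborty and G. Kumar. Tight lower bound on equivalence testing in conditional sampling model. *SODA*, 2024. arXiv:2308.11558.

[11] S. Chakraborty, E. Fischer, Y. Goldhirsh and A. Matsliah. On the power of conditional samples in distribution testing. *SIAM J. Comput.* 45, 2016.

[12] M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati and A. T. Suresh. Faster algorithms for testing under conditional sampling. *COLT*, 2015.

[13] P. Høyer, J. Neerbek and Y. Shi. Quantum complexities of ordered searching, sorting, and element distinctness. *Algorithmica* 34, 2002.

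[14] G. Kamath. Tight bounds for equivalence testing with non-adaptive conditional samples. arXiv:2610.11145.

[15] I. S. B. Sardharwalla, S. Strelchuk and R. Jozsa. Quantum conditional query complexity. *Quantum Inf. Comput.* 17, 2017. arXiv:1609.01600.

[16] R. Strichartz. Multipliers on fractional Sobolev spaces. *J. Math. Mech.* 16, 1967.

[17] M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

[18] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.
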